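\documentclass[b5paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\bf When All Steady States of Attractively Coupled FitzHugh--Nagumo Neurons Are Real}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A network of $n$ electrically coupled FitzHugh--Nagumo (FHN) neurons has $3^n$ complex steady states, counted with multiplicity. We determine when all of them are real and distinct, for attractive coupling on any weighted directed graph. This happens exactly when $2n$ particular states exist as sinks of the reduced voltage equation: those with one neuron on an outer branch of its cubic and all the others on the opposite branch. The corresponding parameter region can be left only when one of these states degenerates, and it is contractible if all the cubics and weights may vary. These results extend to polynomial neurons of any odd degree at least three. For identical FHN neurons on a connected undirected graph, weakening the attractive coupling or the bias preserves the property, so the region is a single cell. At zero bias we find the exact critical coupling of the all-to-all network for every $n$. It is the largest among connected unweighted graphs of the same maximum degree.
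\end{abstract}

\paragraph{The FitzHugh--Nagumo model on a network}
The FHN model describes a neuron by a voltage $x$ and a recovery variable $y$. We place $n$ neurons on a graph with weights $A_{ij}\ge0$, $A_{ii}=0$, and use the normalization of Hanan, Mehta, Moroz and Pouryahya \cite{HMMP}:
\begin{equation}\label{fhn}
\frac{dx_i}{dt}=x_i-\frac{x_i^3}{3}-y_i+g\sum_jA_{ij}(x_i-x_j),\qquad
\frac{dy_i}{dt}=\epsilon(x_i+a-by_i),
\end{equation}
with $b,\epsilon>0$. The coupling is attractive, as for a gap junction, when $g<0$.

At a steady state $y_i=(x_i+a)/b$. For $g\le0$ the remaining equations have the form
\begin{equation}\label{F}
F_i(x):=P_i(x_i)-\sum_{j\ne i}w_{ij}x_j=0,\qquad w_{ij}\ge0 .
\end{equation}
We call $F$ a \emph{cooperative network} if each $P_i$ is a real polynomial of odd degree $d_i=2m_i+1\ge3$ with positive leading coefficient. The weights need not be symmetric and the $P_i$ need not be equal. FHN and Hindmarsh--Rose neurons have $m_i=1$, and cubic--quintic lattices \cite{TD} have $m_i=2$.

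\paragraph{Stationary points in FHN networks}
The system \eqref{F} has no solutions at infinity, so it has $N=\prod d_i$ complex zeros with multiplicity. We call the network \emph{maximal} if it has $N$ distinct real zeros. Equivalently, every complex zero is real and nonsingular.

The case of two FHN neurons was solved by Campbell and Waite \cite{CW}. In \cite{HMMP}, three all-to-all neurons are treated by the discriminant variety method. The table given there for $a=0$, $b=2$ contains a coincidence. The number of steady states reaches $27$ at $g=\mu_{16}\approx-0.0675$, and the listed number of stable states reaches $8$ at the same value. We ask whether this reflects a general law. Do the sinks alone decide whether a network is maximal, and if so, which of them? Could two saddles collide first, or could maximality be lost and then regained as the coupling grows?

Sufficient conditions for maximality at weak coupling are well known; see MacKay and Sepulchre \cite{MS} and, for explicit bounds on graphs, Stehl\'\i k \cite{St}. The closest work is that of Berglund, Fernandez and Gentz \cite{BFG}. They find the critical coupling for rings of two, three and four cubic cells, partly numerically for four, and bound it from below for all rings. Individual branches have been followed numerically in \cite{CCP,Sv}. For a homogeneous chain, the analogous question is when a H\'enon map has maximal entropy \cite{BS}, and Arai and Ishii \cite{AI} describe that locus in the quadratic case with computer assistance. We know of no earlier criterion of the kind below, or connectedness theorem, for general networks.

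We show that for a cooperative cubic network $2n$ sinks decide maximality (Theorem~\ref{crit}) and account for the whole boundary of the maximal region (Theorem~\ref{top}). For identical neurons with symmetric attractive coupling, maximality is never regained (Theorem~\ref{ident}). For repulsive coupling it can be.

\paragraph{Algebraic tools}
Inequalities between vectors, strict or not, hold in every coordinate, and $\one=(1,\dots,1)$. Let $J(x)$ be the Jacobian of a cooperative network $F$. Its off-diagonal entries are nonpositive, so for real $x$ the following are equivalent \cite[Ch.~6]{BP}:
\begin{itemize}
\item all eigenvalues of $J(x)$ have positive real part;
\item $J(x)p>0$ for some vector $p>0$;
\item $J(x)$ is invertible and its inverse has nonnegative entries.
\end{itemize}
We then say that $J(x)$ is an M-matrix. It suffices that $J(x)p=\one$ for some $p\ge0$, because then $P_i'(x_i)p_i\ge1$ for all $i$. Conversely, if $J(x)$ is an M-matrix, then every $P_i'(x_i)$ is positive, and $p(x):=J(x)^{-1}\one>0$ satisfies
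\begin{equation}\label{shift}
F\bigl(x\pm\tau p(x)\bigr)=F(x)\pm\tau\one+O(\tau^2).
\end{equation}

A \emph{sink} is a real zero at which $J$ is an M-matrix, that is, a linearly stable equilibrium of the reduced equation $dx/dt=-F(x)$. For symmetric $A$, an eigenvalue $\lambda$ of $J$ gives a $2\times2$ block in the linearization of \eqref{fhn}, with determinant $\epsilon b\lambda$ and trace $1/b-\epsilon b-\lambda$. In that case the sinks are exactly the linearly stable states of \eqref{fhn} if $\epsilon b^2\ge1$. For smaller $\epsilon$ a sink may be unstable in \eqref{fhn}. Maximality does not depend on $\epsilon$.

Suppose that each $P_i'$ has $2m_i$ distinct real roots. Then $\{P_i'>0\}$ is a union of open intervals $I_{i0}<\dots<I_{im_i}$, the \emph{branches} of neuron $i$. A point $x$ has \emph{pattern} $s$ if $x_i\in I_{is_i}$ for all $i$. The \emph{single-defect patterns} are, for $1\le i\le n$ and $1\le k\le m_i$,
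\begin{equation}\label{defect}
\begin{aligned}
&s_i=k,\quad s_j=0\ \ (j\ne i),\qquad\text{and}\\
&s_i=k-1,\quad s_j=m_j\ \ (j\ne i).
\end{aligned}
\end{equation}
For cubics this is a list of $2n$ patterns: one neuron high and the rest low, or the reverse.

The first lemma shows that a maximal network has all its branches. It uses Hermite's criterion \cite[Ch.~4]{BPR}: a real polynomial of degree $d$ has $d$ distinct real roots if $\sum_r q(r)^2>0$ for every nonzero real polynomial $q$ of degree less than $d$. Here $r$ runs over the complex roots with multiplicity.

\begin{lemma}\label{roots}
If $F$ is maximal, then for each $i$ there is $c\in\R$ such that $P_i-c$ has $d_i$ distinct real roots. In particular $P_i'$ has $2m_i$ distinct real roots.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Put $d=d_i$, $N'=N/d$ and $t=x_i$. The ring $\R[x]/(F_j:j\ne i)$ is a free $\R[t]$-module of rank $N'$, with the monomials $\prod_{j\ne i}x_j^{e_j}$, $e_j<d_j$, as a basis. Let $T(t)$ be the matrix of multiplication by $\sum_jw_{ij}x_j$. Its eigenvalues are the values of this sum at the complex solutions of $F_j=0$, $j\neq i$. The equation for the coordinate of largest modulus shows that these solutions are $O(|t|^{1/3})$ as $t\to\infty$. Hence the polynomial $\operatorname{tr}T(t)$ is a real constant, say $N'c$. Put $P=P_i-c$.

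The ring $\R[x]/(F_1,\dots,F_n)$ is the cokernel of $P_i(t)-T(t)$. So $R(t)=\det(P_i(t)-T(t))$ is a constant multiple of $\prod_{F(x)=0}(t-x_i)$. Since $T-c$ has trace zero,
\[
\frac{R(t)}{P(t)^{N'}}=\det\Bigl(1-\frac{T(t)-c}{P(t)}\Bigr)=1+O\bigl(|t|^{2/3-2d}\bigr).
\]
Expanding the logarithm at infinity gives
\[
\sum_{F(x)=0}x_i^k=N'\sum_{P(r)=0}r^k\qquad(0\le k<2d).
\]
Thus $N'\sum_rq(r)^2=\sum_xq(x_i)^2$ when $\deg q<d$. All the $x_i$ are real. They take at least $d$ values, since at most $N'$ zeros share a value of $x_i$. The sum is therefore positive for real $q\ne0$, and Hermite's criterion applies. The last assertion is Rolle's theorem.
\end{proof}

Next we produce sinks by applying an imaginary input. Solving a vector equation in the upper half-plane $\HH$ is a device familiar from random matrix theory \cite{HRS}.

\begin{lemma}\label{exist}
A maximal network has a sink of every pattern.
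\end{lemma}

\begin{proof}
By Lemma~\ref{roots} the critical values of $P_i$ are real. Hence $P_i^{-1}(\HH)$ consists of $d_i$ sheets, each disjoint from $\R$ and mapped conformally onto $\HH$. Near a real noncritical point, $P_i^{-1}(\HH)$ is the upper half of a neighbourhood if $P_i'>0$ and the lower half if $P_i'<0$. So each of the $d_i$ open intervals of monotonicity borders exactly one sheet. Different intervals border different sheets. Indeed, each interval contains one root of $P_i-c$, and the preimages of a point of $\HH$ near $c$ lie near these roots, one in each sheet.

Let $\Omega_{ik}\subset\HH$ be the sheet bordering $I_{ik}$, and let $\varphi_{ik}:\HH\to\Omega_{ik}$ be the inverse of $P_i$. Fix a pattern $s$ and $0<\tau\le1$. As $\varphi_{ik}(z)=O(|z|^{1/3})$ at infinity, the continuous map
\[
x\longmapsto\Bigl(\varphi_{is_i}\bigl(\textstyle\sum_jw_{ij}x_j+\tau\sqrt{-1}\,\bigr)\Bigr)_{i}
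\]
sends $\{x\in\C^n:\operatorname{Im}x_j\ge0,\ |x_j|\le\rho\text{ for all }j\}$ into itself, for some $\rho$ independent of $\tau$. Brouwer's theorem gives $x(\tau)\in\prod_i\Omega_{is_i}$ with $F(x(\tau))=\tau\sqrt{-1}\,\one$.

Along a sequence $\tau\to0$ these points converge to a zero $x$, which is real and nonsingular by maximality. The inverse function theorem gives
\[
x(\tau)=x+\tau\sqrt{-1}\,J(x)^{-1}\one+O(\tau^2).
\]
Imaginary parts show that $J(x)^{-1}\one\ge0$, so $x$ is a sink. Finally, $x_i$ is a real noncritical point in the closure of $\Omega_{is_i}$, so $x_i\in I_{is_i}$.
\end{proof}

The next lemma orders the sinks. The use of geometric means goes back to Kingman \cite{Ki}.

\begin{lemma}\label{order}
Suppose that each $P_i'$ has $2m_i$ distinct real roots. Let $J(x)$ and $J(x')$ be M-matrices, where $x,x'$ have patterns $s\le s'$. If $F(x)\le F(x')$, then $x\le x'$.
\end{lemma}

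\begin{proof}
Put $r_j=\sqrt{p_j(x)p_j(x')}$. Suppose that $\lambda=\max_j(x_j-x_j')/r_j$ is positive, and let $i$ attain it. Since $x_i>x_i'$ and $s_i\le s_i'$, both numbers lie on one branch. There $\log P_i'$ is concave, as all roots of $P_i'$ are real. Jensen's inequality gives
\[
q:=\frac{P_i(x_i)-P_i(x_i')}{x_i-x_i'}\ge\sqrt{P_i'(x_i)P_i'(x_i')}.
\]
By Cauchy--Schwarz and $Jp=\one$,
\[
\sum_jw_{ij}r_j\le\Bigl(\sum_jw_{ij}p_j(x)\Bigr)^{1/2}\Bigl(\sum_jw_{ij}p_j(x')\Bigr)^{1/2}<qr_i .
\]
But $F_i(x)\le F_i(x')$ gives $\lambda qr_i\le\sum_jw_{ij}(x_j-x_j')\le\lambda\sum_jw_{ij}r_j$, a contradiction.
\end{proof}

The last tool extends the degree argument of Amann's three solutions theorem \cite{Am} to a family of overlapping boxes. A \emph{certificate} for $F$ is a list of points $u^{ik},v^{ik}\in\R^n$, for $1\le i\le n$ and $1\le k\le m_i$, such that
\begin{itemize}
\item[(C1)] $F(u^{ik})<0<F(v^{ik})$;
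\item[(C2)] $u^{ik}<v^{jl}$ if $i\ne j$, or if $i=j$ and $k<l$;
\item[(C3)] $u^{ik}_i>v^{ik}_i$.
\end{itemize}

\begin{lemma}\label{degree}
A cooperative network with a certificate is maximal.
\end{lemma}

\begin{proof}
Choose $\rho$ so large that the cube $(-\rho,\rho)^n$ contains the certificate and all real zeros, and $\pm F_j>0$ on its face $x_j=\pm\rho$. For integer vectors with $0\le\alpha_i\le\beta_i\le m_i$, let $B(\alpha,\beta)$ consist of the points $x$ of the cube such that, for all $i$,
\[
x>u^{ik}\ \text{ for }k\le\alpha_i,\qquad x<v^{il}\ \text{ for }l>\beta_i .
\]
By (C2) this is a nonempty open box. On its lower $j$th face, either $x_j=-\rho$, or $x\ge u$ and $x_j=u_j$ for some $u=u^{ik}$. In the second case $F_j(x)\le F_j(u)$, so in both cases $F_j(x)<0$. Likewise $F_j>0$ on the upper $j$th face. Hence $F$ has Brouwer degree $1$ on every $B(\alpha,\beta)$.

For a real zero $x$, let $\alpha_i(x)$ be the largest $k\in\{0,\dots,m_i\}$ with $x>u^{i1},\dots,u^{ik}$. Let $\beta_i(x)$ be the smallest $k$ in this range with $x<v^{il}$ for all $l>k$. By (C3) no point satisfies $u^{ik}<x<v^{ik}$, so $\alpha(x)\le\beta(x)$. Moreover $x\in B(\alpha,\beta)$ if and only if $\alpha\le\alpha(x)$ and $\beta(x)\le\beta$.

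Let $\nu(\alpha,\beta)$ be the sum of the local degrees of the real zeros with $(\alpha(x),\beta(x))=(\alpha,\beta)$. Then
\[
\sum_{\alpha\le\alpha'\le\beta'\le\beta}\nu(\alpha',\beta')=1\qquad\text{for all }\alpha\le\beta .
\]
These equations determine $\nu$ by induction on $\sum_i(\beta_i-\alpha_i)$. Their solution is
\[
\nu(\alpha,\beta)=
\begin{cases}
(-1)^{\sum_i(\beta_i-\alpha_i)}&\text{if }\beta-\alpha\in\{0,1\}^n,\\
0&\text{otherwise.}
\end{cases}
\]
Indeed, with this choice the sum factors over $i$, and the $i$th factor is $(\beta_i-\alpha_i+1)-(\beta_i-\alpha_i)=1$. There are $\prod(2m_i+1)=N$ pairs with $\nu\ne0$, hence $N$ distinct real zeros.
\end{proof}

\paragraph{Results}
We first treat arbitrary cooperative networks, and then return to \eqref{fhn}.

\begin{theorem}\label{crit}
For a cooperative network the following are equivalent.
\begin{itemize}
\item[(i)] The network is maximal.
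\item[(ii)] Each $P_i'$ has $2m_i$ distinct real roots, and there is a sink of every pattern.
\item[(iii)] Each $P_i'$ has $2m_i$ distinct real roots, and there is a sink of every single-defect pattern.
\item[(iv)] The network has a certificate.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{roots} and \ref{exist} show that (i) implies (ii), which contains (iii). Lemma~\ref{degree} shows that (iv) implies (i).

Assume (iii), and let $U^{ik}$ and $V^{ik}$ be sinks with the first and second pattern in \eqref{defect}. By Lemma~\ref{order} they satisfy (C2) with $\le$ in place of $<$. They satisfy (C3) because $I_{i,k-1}<I_{ik}$. By \eqref{shift}, the points
\begin{equation}\label{cert}
u^{ik}=U^{ik}-\tau p(U^{ik}),\qquad v^{ik}=V^{ik}+\tau p(V^{ik})
\end{equation}
form a certificate for small $\tau>0$.
\end{proof}

\begin{theorem}\label{top}
Fix $n$ and the degrees $d_i$. Let $\mathcal M$ be the set of maximal networks in the space of all cooperative networks with these degrees.
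\begin{itemize}
\item[(a)] $\mathcal M$ is open and contractible.
\item[(b)] If a sequence in $\mathcal M$ converges in this space to a network $F\notin\mathcal M$, then along a subsequence one of the single-defect sinks converges to a singular zero of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Nonsingular real zeros persist under perturbation, so $\mathcal M$ is open. The sinks $U^{ik},V^{ik}$ are unique by Lemma~\ref{order}. By the implicit function theorem they depend continuously on $F\in\mathcal M$.

Let $Q_i$ be the monic polynomial of degree $d_i$ whose roots are
\[
V^{i1}_i,\ \dots,\ V^{im_i}_i,\ U^{im_i}_i
\]
and the midpoints of the $m_i$ gaps between the branches of neuron $i$. On each branch $Q_i$ has one root, and it is negative to the left of that root and positive to the right. Lemma~\ref{order} gives
\[
U^{jl}_i\le V^{i1}_i,\qquad U^{ik}_i\le V^{i,k+1}_i,\qquad U^{im_i}_i\le V^{jl}_i
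\]
for $j\ne i$ and $k<m_i$. Thus the $i$th coordinate of every $U$ is at or to the left of the root on its branch, and that of every $V$ is at or to the right of it.

For small $\tau$, the points \eqref{cert} are therefore also a certificate for the uncoupled network $Q=(Q_i(x_i))_i$. Condition (C1) is preserved by convex combinations, so $(1-t)F+tQ\in\mathcal M$ for $0\le t\le1$. Since $Q$ depends continuously on $F$, this deforms $\mathcal M$, inside itself, into the set of monic uncoupled maximal networks. That set is contractible, being parametrized by the convex set of increasing lists of roots.

(b) The zeros stay bounded, so we may assume that all the single-defect sinks converge. Suppose that all the limits are nonsingular. Then $J^{-1}\one\ge0$ at each limit, so they are sinks of $F$. They satisfy (C2) with $\le$. A root of $P_i'$ lies in the limit interval $[V^{ik}_i,U^{ik}_i]$, while $P_i'>0$ at its ends, so (C3) holds as well. Now \eqref{cert} is a certificate for $F$, a contradiction.
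\end{proof}

The deformation in Theorem~\ref{top} changes each neuron separately, so the three-parameter family \eqref{fhn} needs a further argument. From now on $A$ is symmetric, its graph is connected, and $n\ge2$. Write
\[
(Lx)_i=\sum_jA_{ij}(x_i-x_j),\qquad D_i=\sum_jA_{ij},\qquad \kappa=1-1/b .
\]
In a maximal network the synchronous zeros $t\one$ are real and nonsingular. So $t^3/3-\kappa t+a/b$ has three distinct real roots, which forces $b>1$. After dividing the voltages by $\sqrt{3\kappa}$, the equations become
\begin{equation}\label{scaled}
F^{h,\gamma}_i(x):=f(x_i)+h+\gamma(Lx)_i=0,\qquad f(t)=t^3-t,
\end{equation}
with bias $h=a/(b\kappa\sqrt{3\kappa})$ and coupling $\gamma=-g/\kappa$. We drop the index $k=1$.

\begin{theorem}\label{ident}
Let $G$ be a connected undirected graph with nonnegative weights and $n\ge2$ vertices, and let $\gamma\ge0$.
\begin{itemize}
\item[(a)] If $F^{h,\gamma}$ is maximal, so is $F^{h',\gamma'}$ for $|h'|\le|h|$ and $0\le\gamma'\le\gamma$. Consequently the maximal parameters $(a,b,g)$ with $g<0$ form a connected set, and at $h=0$ the maximal couplings form an interval $[0,\gamma^*(G))$.
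\item[(b)] For the unweighted complete graph on $\Delta+1$ vertices, $\gamma^*(K_{\Delta+1})$ is the unique positive root of
\[
E_\Delta(\gamma)=27\Delta^2\gamma^4-18\Delta\gamma^2+4(\Delta+1)\gamma-1 .
\]
\item[(c)] If $G$ is unweighted with maximum degree $\Delta$, then
\[
\frac1{4\Delta}\le\gamma^*(G)\le\gamma^*(K_{\Delta+1}).
\]
\item[(d)] Every unweighted ring $C_n$, $n\ge3$, has $2\gamma^*(C_n)>0.268$.
\end{itemize}
\end{theorem}

The lower bound in (c) is the known weak coupling bound \cite{St}. We need two more lemmas.

\begin{lemma}\label{low}
Let $F^{0,\gamma}$ be maximal, with $\gamma>0$. Put $\xi=U^i_i$ and $-\eta=\max_{j\ne i}U^i_j$. Then $\eta\ge1/\sqrt3$ and $\eta\ge\xi$.
\end{lemma}

\begin{proof}
Write $x=U^i$ and $J=J(x)$. The equations at the largest and smallest coordinates give $-\one\le x\le\one$. The two branches of each neuron lie on opposite sides of $0$, so $\xi,\eta\in(0,1]$. Summing \eqref{scaled} gives $\sum_kf(x_k)=0$, and $f\ge0$ on $[-1,0]$. Hence
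\begin{equation}\label{flux}
0\le(\xi-\xi^3)-(\eta-\eta^3)=(\xi-\eta)\sigma,\qquad \sigma:=1-\xi^2-\xi\eta-\eta^2 .
\end{equation}

Let $z=x+\one$. By \eqref{scaled}, $(Jz)_k=(x_k+1)^2(2x_k-1)$. Put
\[
\alpha=(1+\xi)^2(2\xi-1),\qquad \beta=(1-\eta)^2(1+2\eta).
\]
The matrix $J$ is symmetric and positive definite, so
\[
0<z^TJz\le(1+\xi)\alpha-(1-\eta)\beta .
\]
Thus $U^i_i=\xi>1/2$, and this holds for every $i$. For $j\ne i$, Lemma~\ref{order} gives $U^i\le-U^j$, so $\eta>1/2$ as well.

Suppose that $\eta<1/\sqrt3$. If $\xi\le\eta$, then $\sigma>0$. So \eqref{flux} forces $\xi\ge\eta$ and $\sigma\ge0$ in all cases, and then $\eta>1/2$ gives $\xi<2/3$. The $i$th equation gives $\gamma D_i(\xi+\eta)\le\xi-\xi^3$, whence
\[
J_{ii}=3\xi^2-1+\gamma D_i\le\frac{C}{\xi+\eta},\qquad C:=2\xi^3+3\xi^2\eta-\eta .
\]
The vector $z$ is not parallel to the $i$th basis vector, since $\eta<1$. Cauchy--Schwarz for $J$ gives $\alpha^2<J_{ii}\,z^TJz$, and therefore
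\[
(\xi+\eta)\alpha^2<C\bigl((1+\xi)\alpha-(1-\eta)\beta\bigr).
\]
As $(1+\xi)C-(\xi+\eta)\alpha=(1-\eta)(\xi-\xi^3)$, this says that $\Phi:=(\xi-\xi^3)\alpha-\beta C$ is positive. On the other hand, expansion gives the identity
\begin{align*}
\Phi={}&\sigma\bigl[(\xi-\eta)\alpha-2(1-\eta)(\xi^3+\eta^3)\bigr]\\
&-2(1-\eta)(\xi+\eta)(\xi^2-\eta^2)^2 .
\end{align*}
In our range $(\xi-\eta)\alpha<\frac16\cdot\frac{25}{27}$, while $2(1-\eta)(\xi^3+\eta^3)>2\cdot\frac25\cdot\frac14=\frac15$. So $\Phi\le0$, a contradiction.

Hence $\eta\ge1/\sqrt3$. Since $t-t^3$ is strictly decreasing for $t\ge1/\sqrt3$, \eqref{flux} also gives $\xi\le\eta$.
\end{proof}

\begin{lemma}\label{stretch}
Suppose that $F^{h,\gamma}(x)\le0$, with $x_i>0$ and $x_j\le-1/\sqrt3$ for $j\ne i$. If $0<\gamma'<\gamma$, there is a point $u$ with $F^{h,\gamma'}(u)<0$, $u_i=x_i$, and $u_j<x_j$ for $j\ne i$.
\end{lemma}

\begin{proof}
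Let $u=x_i\one+\theta(x-x_i\one)$. For $\theta=\gamma/\gamma'>1$ we have $\gamma'Lu=\gamma Lx$. Also $f(u_j)<f(x_j)$ for $j\ne i$, as $f$ increases on $(-\infty,-1/\sqrt3]$. So $F^{h,\gamma'}(u)\le0$, strictly in the coordinates $j\ne i$. Since $(Lx)_i>0$, a slight decrease of $\theta$ makes the $i$th inequality strict too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ident}]
(a) By the symmetry $(x,h)\mapsto(-x,-h)$ we may assume $h\ge0$. The branches and the Jacobian do not depend on $h$. Let $U^i(h)$ be the sink of $F^{h,\gamma}$ with only neuron $i$ high. Then $F^{0,\gamma}(\pm U^i(h))=\mp h\one$, so Lemma~\ref{order} gives
\begin{equation}\label{opp}
U^i(h)\le-U^j(h)\qquad(i\ne j).
\end{equation}
For $|h'|\le h$ we have $F^{h',\gamma}(U^i(h))\le0\le F^{h',\gamma}(-U^i(h))$. Shifting these points as in \eqref{cert} gives a certificate, so $F^{h',\gamma}$ is maximal.

Now let $0<\gamma'<\gamma$. We have just seen that $F^{0,\gamma}$ is maximal, and Lemma~\ref{order} gives $U^i(h)\le U^i(0)$. By Lemma~\ref{low}, we may apply Lemma~\ref{stretch} to $U^i(h)$. Call the result $u^i$, and put $v^i=-u^i$. Then
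\[
F^{h,\gamma'}(v^i)=2h\one-F^{h,\gamma'}(u^i)>0,
\]
so (C1) holds. For $i\ne j$, \eqref{opp} gives $u^i+u^j<U^i(h)+U^j(h)\le0$, which is (C2). Condition (C3) holds since $u^i_i>0$. Thus $F^{h,\gamma'}$ is maximal. So is $F^{h,0}$, because $f+h$ has three distinct real roots. Combining the two steps proves the monotonicity.

Every maximal pair $(h,\gamma)$ is thus joined to $(0,\gamma)$ by a maximal segment, and the maximal $\gamma$ at $h=0$ form an interval containing $0$ and open in $[0,\infty)$. Since $(h,\gamma,b)$ are coordinates on $\{b>1\}$, the remaining claims follow.

(b) Let $\gamma>0$. A point $(\xi,\zeta,\dots,\zeta)$ is a zero on $K_{\Delta+1}$ if and only if
\begin{equation}\label{two}
f(\xi)+\Delta\gamma(\xi-\zeta)=0,\qquad f(\zeta)+\gamma(\zeta-\xi)=0 .
\end{equation}
This is a cooperative network of two neurons. If $K_{\Delta+1}$ is maximal, so is \eqref{two}, because complex zeros and kernel vectors of the Jacobian both lift. Conversely, let \eqref{two} be maximal. By Theorem~\ref{crit}, $\Delta\gamma<1$ and \eqref{two} has a sink with $\xi>0>\zeta$. Lifting it, together with its vector $p$, gives a sink on $K_{\Delta+1}$. Permutations and negation then give all single-defect patterns, so $K_{\Delta+1}$ is maximal.

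It remains to solve \eqref{two}. If $\xi=0$, then $\zeta=0$. Otherwise put $\zeta=t\xi$, so that
\[
\xi^2=1-\Delta\gamma(1-t),\qquad t^3\xi^2=t+\gamma(1-t).
\]
The value $t=1$ gives the zeros $\pm(1,1)$. For real $t\ne1$ the equations are equivalent to
\begin{equation}\label{cubic}
\Delta\gamma t^3+t^2+t+\gamma=0,\qquad \xi^2=\frac{1-(\Delta+1)\gamma}{1+t+t^2}.
\end{equation}
The cubic has discriminant $-E_\Delta(\gamma)$, and $t=1$ is not a root. So there are nine real zeros exactly when $E_\Delta(\gamma)<0$ and $\gamma<1/(\Delta+1)$. Now $E_\Delta(0)=-1$, and
\[
\min_{\gamma\ge0}E_\Delta'(\gamma)=4(\sqrt\Delta-1)^2,\qquad
E_\Delta\Bigl(\frac1{\Delta+1}\Bigr)=3\Bigl(1-\frac{3\Delta}{(\Delta+1)^2}\Bigr)^2 .
\]
Hence $E_\Delta$ increases on $[0,\infty)$, and its unique positive root is at most $1/(\Delta+1)$. This proves (b).

(c) For $\gamma<1/(4\Delta)$, let $u^i$ equal $1/2$ at $i$ and $-1-\tau$ elsewhere, and let $v^i=-u^i$. This is a certificate for small $\tau>0$.

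For the upper bound, let $0<\gamma'<\gamma<\gamma^*(G)$. Take a vertex $i$ of degree $\Delta$, and let $\xi,\eta$ be as in Lemma~\ref{low}. The equations at $i$ and at a vertex with value $-\eta$ give
\[
f(\xi)+\Delta\gamma(\xi+\eta)\le0,\qquad f(-\eta)-\gamma(\xi+\eta)\le0 .
\]
So $(\xi,-\eta,\dots,-\eta)$ satisfies the hypotheses of Lemma~\ref{stretch} on $K_{\Delta+1}$. Take as the $u^j$ the cyclic permutations of the resulting point, and let $v^j=-u^j$. Since $\xi\le\eta$, these form a certificate for $K_{\Delta+1}$ at $\gamma'$.

(d) Take $\gamma=0.134$. Let $u^i$ equal $1/2$ at $i$, $-0.899$ at its two neighbours and $-1-\tau$ elsewhere. Then
\begin{align*}
F^{0,\gamma}_i(u^i)&=-0.375+0.374932,\\
F^{0,\gamma}_{i\pm1}(u^i)&\le0.172428-0.173932+0.134\,\tau,
\end{align*}
and the other coordinates of $F^{0,\gamma}(u^i)$ are at most $f(-1-\tau)<0$. With $v^i=-u^i$ this is a certificate for small $\tau>0$.
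\end{proof}

The coupling constant of \cite{BFG} is $2\gamma$, and the critical value reported there for the ring of four is $0.2684\ldots$. Together with (d), this shows that the infimum over all rings is $0.268\ldots$. Table~\ref{values} lists the two bounds in (c).

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\Delta$ & 1 & 2 & 3 & 4 & 9\\ \hline
$1/(4\Delta)$ & 0.2500 & 0.1250 & 0.0833 & 0.0625 & 0.0278\\ \hline
$\gamma^*(K_{\Delta+1})$ & 0.3333 & 0.1351 & 0.0874 & 0.0647 & 0.0282\\ \hline
\end{tabular}
\caption{Bounds on the critical coupling $\gamma^*$ at $a=0$, for a connected unweighted graph of maximum degree $\Delta$.}
\label{values}
\end{table}

Finally, we return to the triangle of \cite{HMMP} with $a=0$, $b=2$, so that $g=-\gamma/2$, and allow either sign of $g$. The coordinates of a steady state are roots of one cubic, $t^3-(1-3\gamma)t-\gamma(x_1+x_2+x_3)$. If they are distinct, their sum is zero and they are $0,\pm\sqrt{1-3\gamma}$. Up to permutation, all other steady states solve \eqref{two} with $\Delta=2$. So the triangle has $27$ distinct real steady states exactly when $E_2(\gamma)<0$ and $t=1$ is not a root in \eqref{cubic}. With $r=\sqrt{9+6\sqrt3}$, these conditions read
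\[
-\frac1{2(r+3)}<g<\frac1{2(r-3)},\qquad g\ne\frac13 .
\]
The three critical values $-0.067534\ldots$, $1/3$ and $0.356209\ldots$ agree with the entries $\mu_{16}$, $\mu_{22}$ and $\mu_{26}$ of \cite{HMMP}, and the first also agrees with \cite{BFG}. On the repulsive side maximality is lost at $g=1/3$ and then regained. The sign assumption in Theorem~\ref{ident}(a) therefore cannot be dropped.

\end{document}
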